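# TWO-LEVEL PLANNING BY QUOTAS CAN TAKE POLYNOMIALLY MORE ROUNDS THAN PLANNING BY PRICES

Claude

*Autonomous unpublished manuscript*

A centre must divide $m$ resources among $n$ sectors whose linear programs it does not know. It may announce prices and be told demands. Or, as Kornai and Lipták proposed, it may announce quotas and be told yields and shadow prices. In both cases all sectors answer simultaneously, with $m+1$ numbers each. The two methods have been regarded as informationally equivalent. It is shown here that their worst-case numbers of rounds differ by a polynomial factor.

Let the sector yields be normalized and the required accuracy be $m^{-7}$. For $n\le m$, standard methods find such a plan in $O(m\log m)$ price rounds. By contrast, if $2\le n\le c\sqrt m/\ln m$, where $c$ is an absolute constant, *every deterministic quota procedure needs $\Omega(nm)$ rounds*. This is tight up to a factor $\log m$, and up to that factor nothing is gained by consulting the sectors simultaneously rather than one at a time. Randomization does not remove the separation: for each $\eta>0$, and all sufficiently large $n\le m$, a randomized quota procedure needs more than $mn^{1/2-\eta}$ rounds.

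Part 1 sets up the model and records the upper bounds. Part 2 constructs the economies that give the lower bounds.

## INTRODUCTION

Kornai and Lipták [**13**] turned the administrative practice of planning and counter-planning into a convergent algorithm. The centre distributes resources, the sectors value their allotments by shadow prices, and the centre redistributes. The first problem they left for further research was how to make this exchange converge faster. They offered it as an alternative to guidance by prices, as in the procedure of Dantzig and Wolfe [**5**] and the later one of Malinvaud [**15**]. Their problem thus leads to a more basic one. Can a centre that speaks in quotas, given the best possible rule of revision, be as fast as a centre that speaks in prices?

The traditional argument for prices is that the centre has only $m$ numbers to find, rather than $nm$. Marglin [**16**] compared the information used by the two systems. Weitzman [**25**] rejected the counting argument, and held that there is no essential informational difference between iterating on prices and iterating on quantities. There are good reasons to expect this. The two methods are dual to each other. Their messages have the same length. In either case the replies of the $n$ sectors together contain about $nm$ numbers, as many as there are quotas to be set.

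This paper shows that in the worst case the counting argument is nevertheless right, at least for deterministic procedures and for $n$ up to about $\sqrt m$. With yields normalized as in Section 1.1 and accuracy $m^{-7}$, the numbers of rounds are as follows.

| Guidance | Range | Rounds |
|---|---|---|
| Prices, deterministic | $n\le m$ | $O(m\log m)$ |
| Quotas, deterministic | $2\le n\le c\sqrt m/\ln m$ | at least $(n-1)\lfloor m/8\rfloor$, at most $O(nm\log m)$ |
| Quotas, randomized | $n_0(\eta)\le n\le m$ | more than $mn^{1/2-\eta}$ |

The lower bounds, Theorems 2 and 3, are the new results. They allow the centre unlimited memory and computation, and they allow trial quotas that do not add up to the supplies. They therefore cover the procedure of Kornai and Lipták, as well as subgradient, cutting-plane and bundle methods applied to the quotas. The order of growth is not determined here for randomized procedures, or for deterministic ones with $n$ much larger than $\sqrt m$.

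Earlier work approaches the question from several sides. Mount and Reiter [**17**] and Jordan [**12**] study the size of the messages that verify an optimum, not the time taken to find one. Groves and Radner [**10**] study decisions taken after a limited exchange of messages. Lower bounds on rounds for allocating indivisible goods [**6**, **2**] are at most logarithmic. Fictitious play, on which [**13**] rests, can converge at an arbitrarily slow polynomial rate [**1**], but this concerns one rule of revision only.

In optimization, Nemirovski and Yudin [**20**] proved the bound of order $m\log(1/\varepsilon)$ for a single convex function of $m$ variables. The known bounds for parallel and distributed optimization [**18**, **4**, **3**] do not exceed the number of variables over which the agents must agree. The closest work is that of Dong, Jiang, Lee, Padmanabhan and Ye [**7**]. They show that the *total* number of subgradient calls needed for a decomposable problem is nearly the sum of the dimensions of its blocks, here $nm$. Their lower bound uses independent blocks, which can all be solved at the same time, so it gives no dependence of the number of rounds on $n$. The present writer knows of no earlier lower bound for quota procedures that exceeds the order $m\log(1/\varepsilon)$.

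The proofs borrow several devices. A chain of nearly orthogonal vectors with staggered constants is due to Nemirovski [**18**]. Shielding such a chain by a "wall" is due to Bubeck, Jiang, Lee, Li and Sidford [**4**]. The hidden orthogonal vectors and hidden signs come from [**20**], and pointer chasing is classical [**22**]. The labelling in Section 2.3 is modelled on tree codes [**23**], in particular the multi-scale code of Evans, Klugerman and Schulman described in [**8**]. What is added is a way to give every sector a task of about $m$ rounds, in the *same* resources as the others, on which no useful work can be done before the preceding task is finished.

## 1. THE GENERAL MODEL

### 1.1. *The planning problem and the two kinds of procedure*

A prime denotes transposition, $\mathbf 1$ is a vector of ones, and $\|\cdot\|$ without a subscript is the Euclidean norm. There are $n\ge2$ sectors and $m$ central resources, with one unit of each. Put $Q=[0,1]^m$.

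The yield $\varphi_i(u)$ of sector $i$ under the quota $u\ge0$ is the optimum of its linear program. It is assumed to have the normalized form

$$\varphi_i(u)=\min_k\,(\alpha_{ik}+y_{ik}'u),\qquad \alpha_{ik}\ge0,\quad y_{ik}\ge0,\quad \mathbf 1'y_{ik}\le1, \tag{1.1}$$

with finitely many *pieces* $k$. By duality, any sector problem that is solvable for all $u\ge 0$ has this form after a choice of origin and unit for the yields. Conversely, (1.1) is the optimum of the sector problem

$$q\le u,\qquad \zeta-y_{ik}'q\le\alpha_{ik}\ \text{ for all }k,\qquad q\ge0,\quad\zeta\ge0,\qquad \zeta\to\max!$$

A piece is *active* at $u$ if it attains the minimum. Its vector $y_{ik}$ is then an optimal system of shadow prices for the central constraints $q\le u$.

An *economy* is an $n$-tuple of functions (1.1). The set of *central programs* and the optimum are

$$\mathscr U=\Big\{(u_1,\dots,u_n):u_i\ge0,\ \sum_iu_i=\mathbf 1\Big\},\qquad \Phi=\max_{\mathscr U}\sum_i\varphi_i(u_i).$$

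A central program is *$\varepsilon$-optimal* if its total yield is at least $\Phi-\varepsilon$.

In a *price round* the centre announces one vector $p\in Q$. Each sector reports a maximizer $u_i$ of $\varphi_i(u)-p'u$ over $Q$, together with $\varphi_i(u_i)$.

In a *quota round* the centre sends each sector a vector $u_i\in Q$. These vectors need not form a central program. Each sector reports $\varphi_i(u_i)$ and the vector $y_{ik}$ of an active piece.

When a report is not unique, the sector chooses by some fixed rule, which the centre does not control. A *price procedure* or *quota procedure* knows $n$, $m$ and $\varepsilon$, uses rounds of the corresponding kind, and ends by naming a central program. Its messages may depend in any way on earlier reports. It has *accuracy* $\varepsilon$ if this program is $\varepsilon$-optimal for every economy and all reporting rules. A randomized procedure is required to achieve this with probability at least $1/2$. Rounds are counted in the worst case.

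### 1.2. *What the centre can achieve*

The results of this section are standard consequences of the centre-of-gravity method [**14**, **21**], of the recovery of primal solutions from cutting planes [**19**], and of the equivalence of separation and optimization [**9**]. Proofs are given so that the comparison is made within one model.

Let $K$ be a compact convex set of dimension $N$, and put $K_1=K$. At step $t$, let $z_t$ be the centroid of $K_t$. Receive a vector $g_t$, and put

$$K_{t+1}=\{z\in K_t:g_t'(z-z_t)\le0\}.$$

Grünbaum's theorem [**11**] states that a half-space whose boundary passes through the centroid of a convex body contains at most $1-1/e$ of its volume.

**LEMMA 1:** *Let $0<\beta<1$, and suppose that each $g_t'z$ varies by at most $G$ on $K$. After at most $R=\lceil3N\ln(1/\beta)\rceil$ steps, for every $z\in K$ there is a $t$ with $g_t'(z-z_t)\ge-\beta G$.*

**PROOF:** If some $g_t'z$ is constant on $K$, stop; that $t$ serves. Otherwise $K_{R+1}$ has less than $\beta^N$ times the volume of $K$. Hence some point $(1-\beta)z+\beta\tilde z$ with $\tilde z\in K$ is discarded at some step $t$. Then $g_t'(z-z_t)>\beta g_t'(z-\tilde z)\ge-\beta G$. ∎

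**THEOREM 1:** *For $0<\varepsilon\le1/2$, accuracy $\varepsilon$ is attained by each of the following deterministic procedures:*

*(a) a price procedure with $O(m\log(nm/\varepsilon))$ rounds;*

*(b) a quota procedure with $O(nm\log(n/\varepsilon))$ rounds, all of whose trial quotas form central programs;*

*(c) a quota procedure with $O(m^2\log^2(nm/\varepsilon))$ rounds.*

**PROOF:** (a) Apply Lemma 1 with $K=Q$. If the sectors answer the price $p_t$ with $u_i^t$, put

$$l_t(p)=\sum_i\varphi_i(u_i^t)+p'\Big(\mathbf 1-\sum_iu_i^t\Big),$$

and let $g_t$ be the gradient of $l_t$. For use in (c), allow each answer to fall short of the maximal profit by $\varepsilon/(2n)$. Comparison with an optimal central program gives $l_t(p_t)\ge\Phi-\varepsilon/2$.

Take $G=nm$ and $\beta=\varepsilon/(2nm)$. Lemma 1 gives $\max_tl_t(p)\ge\Phi-\varepsilon$ for every $p\in Q$. By the minimax theorem, the centre can find a convex combination of the $l_t$ that is at least $\Phi-\varepsilon$ throughout $Q$. Let $\bar u_i$ be the same combination of the $u_i^t$. By concavity,

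$$\sum_i\varphi_i(\bar u_i)-\Big\|\Big(\sum_i\bar u_i-\mathbf 1\Big)^+\Big\|_1\ge\Phi-\varepsilon .$$

All slopes lie in $[0,1]$, so withdrawing the excess allotments costs at most the subtracted term. Distributing any unused resources then gives an $\varepsilon$-optimal central program.

(b) Apply Lemma 1 with $K=\mathscr U$, of dimension $(n-1)m$. Let $-g_t$ be the list of reported shadow prices, and take $G=n$, $\beta=\varepsilon/n$, and $z$ optimal. By concavity, the best trial program is $\varepsilon$-optimal.

(c) The argument of (b), applied to $\varphi_i(u)-p'u$ on $Q$, finds the maximal profit to within $\varepsilon/(2n)$ in $O(m\log(nm/\varepsilon))$ quota rounds. This can be done for all sectors at once, and it replaces one round of (a). ∎

### 1.3. *Supplementary comments*

A quota procedure for $n$ sectors also serves for fewer. One adds sectors of zero yield and finally gives their allotments to sector 1. Lower bounds therefore carry over to larger $n$.

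The constructions are easier to describe in terms of losses and signed deviations from an equal share. A *loss function* is the maximum of finitely many affine functions $g'x+h$ on $\mathbb R^m$, called its *rows*, one of which is zero.

**LEMMA 2:** *Let $2\le n\le m$ and $\|b\|_\infty\le1$. Let $f_1,\dots,f_n$ be loss functions whose rows satisfy $\|g\|_1\le m^4$ and $h\le m^4$. Suppose there are points $x_i^*$ with*

$$\sum_ix_i^*=b,\qquad \|x_i^*\|_\infty\le m-1,\qquad f_i(x_i^*)=0 .$$

*Put*

$$x(u)=\frac bn+m(nu-\mathbf 1),\qquad \varphi_i(u)=\frac1{mn}+\frac{\mathbf 1'u}{2m}-\frac{f_i(x(u))}{2nm^6}. \tag{1.2}$$

*Then the $\varphi_i$ form an economy, and $\|x(u)\|_\infty\le nm$ on $Q$. For a central program, the points $x_i=x(u_i)$ add up to $b$, and the program is $m^{-7}$-optimal if and only if*

$$\sum_if_i(x_i)\le 2n/m. \tag{1.3}$$

**PROOF:** The piece belonging to the row $g'x+h$ has slopes $1/(2m)-g_j/(2m^5)$. These are nonnegative and add up to at most 1. Its intercept is nonnegative because $h+g'x(0)\le2m^5$. The bound on $x(u)$ is immediate.

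On $\mathscr U$ the total yield is $\frac12+\frac1m-\sum_if_i(x_i)/(2nm^6)$. The points $x_i^*$ correspond to a central program, so $\Phi=\frac12+\frac1m$, and (1.3) follows. ∎

A quota round thus amounts to sending each sector a *trial point* $x_i$ and receiving $f_i(x_i)$ together with an active row.

## 2. THE CONCRETE MODELS: TWO ECONOMIES THAT RESIST QUOTAS

### 2.1. *Description of the first economy*

Let $2\le n\le c\sqrt m/\ln m$. The constant $c$ will be small, so $m$ may be assumed large. Put

$$d=\lfloor m/2\rfloor,\quad M=\lfloor m/8\rfloor,\quad \lambda^2=\frac{40\ln m}{d},\quad \delta=5\lambda^2,\quad \gamma=3\lambda^2\sqrt M .$$

Write $x=(w,a)$ with $w,a\in\mathbb R^d$. If $m$ is odd, the remaining coordinate is ignored.

Fix a deterministic quota procedure, and extend it arbitrarily to all sequences of reports. The economy is built while the procedure runs, during $n-1$ *stages* of $M$ rounds each. If the procedure stops earlier, its final program is treated as its message in all remaining rounds.

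The plan is as follows. In the optimum, sector $i$ converts a bundle $v_i$ into a bundle $v_{i+1}$, and for this it needs a complementary bundle made of $M$ vectors $z_{ik}$. The centre learns one of these vectors in each round of stage $i$. Until it knows $v_i$, it can learn none of them.

Let $v_1$ be the first unit vector of $\mathbb R^d$, and let $b=(v_1,0)$. Two kinds of random choice are made.

(1) At the end of stage $t$, draw $v_{t+1}$ uniformly from the unit vectors orthogonal to $v_1,\dots,v_t$. Write $\bar v_s=v_1+\dots+v_s$.

(2) In round $k$ of stage $t$, after the trial points have been announced, draw $z_{tk}$ uniformly from the unit vectors orthogonal to $z_{t1},\dots,z_{t,k-1}$ and to the $a$-parts of the $k$ trial points sent to sector $t$ in this stage.

Sector $i$ starts with the zero row and acquires three further kinds of row.

*Chain rows.* At the start of each stage $s\ne i$ it acquires

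$$\bar v_s'w-s\delta\quad\text{if } s<i,\qquad\qquad \bar v_s'w-s\delta-2\gamma\quad\text{if } s>i. \tag{2.1}$$

*Lock rows.* If $i<n$, in round $k$ of stage $i$ it acquires

$$\bar v_i'w-z_{ik}'a-i\delta-\gamma-k\gamma/M. \tag{2.2}$$

*Wall rows.* Suppose it receives the trial point $(\hat w,\hat a)$ in stage $t$. Let $\hat w^\perp$ be the component of $\hat w$ orthogonal to $v_1,\dots,v_t$. If $\hat w^\perp\neq0$, the sector acquires

$$m^3\Big(\frac{(\hat w^\perp)'w}{\|\hat w^\perp\|}-2\lambda\Big). \tag{2.3}$$

If $t<i<n$ and $\hat a\ne0$, it acquires

$$m^3\Big(\frac{\hat a'a}{\|\hat a\|}-\lambda\sqrt M\Big). \tag{2.4}$$

In each round a sector reports, through (1.2), from the rows it then has, including those acquired in that round. Let $f_i$ be the maximum of all the rows that sector $i$ has at the end. There are at most $m^2$ of them, and they satisfy the size conditions of Lemma 2.

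### 2.2. *The process of iteration in the first economy*

It must be shown that, for some outcome of the random choices, the reports are those of the final economy and this economy has a program of zero loss.

Every random vector $z$ above is uniform on the unit sphere of a subspace of dimension at least $d/2$. For any $y$ determined before the draw, the standard moment bound for the sphere gives, conditionally on the past,

$$E\exp(\theta z'y)\le\exp(\theta^2\|y\|^2/d).$$

By Chernoff's inequality, $|z'y|>\lambda\|y\|$ has probability at most $2\exp(-\lambda^2d/4)=2m^{-10}$. Iterating the moment bound over $M$ successive draws gives the same probability bound for $|\sum_k z_k'y|>\lambda\sqrt M\|y\|$.

There are at most $m^2$ trial points. Hence, with probability at least $1-2m^{-7}$, every trial point $(\hat w,\hat a)$ sent to a sector $i$ in a stage $t$ satisfies

$$|v_s'\hat w^\perp|\le\lambda\|\hat w^\perp\|\quad\text{for all } s>t, \tag{2.5}$$

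and, if $t<i<n$,

$$|z_{ik}'\hat a|\le\lambda\|\hat a\|\quad\text{for all } k,\qquad \Big|\sum_kz_{ik}'\hat a\Big|\le\lambda\sqrt M\,\|\hat a\|. \tag{2.6}$$

Fix such an outcome. Define

$$w_i^*=v_i-v_{i+1},\quad a_i^*=\sum_kz_{ik}\quad(i<n);\qquad w_n^*=v_n,\quad a_n^*=-\sum_{i<n}a_i^* .$$

These points add up to $b$, and their coordinates are at most $n\sqrt M\le m-1$ in absolute value. For $s\le n-1$, the product $\bar v_s'w_i^*$ is 1 if $s=i$ and 0 otherwise. Also $z_{ik}'a_i^*=1$. Thus all chain and lock rows of sector $i$ are negative at $(w_i^*,a_i^*)$.

The rows (2.3) are nonpositive there by (2.5), since $\hat w^\perp$ is orthogonal to $v_1,\dots,v_t$. The rows (2.4) are nonpositive by (2.6). Hence $f_i(w_i^*,a_i^*)=0$, and Lemma 2 applies.

Call the *leading row* of sector $i$, in a round of stage $t$, its chain row with index $t$ if $i\ne t$, and its newest lock row if $i=t$. At that round's trial point the leading row has the value

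$$\bar v_t'\hat w-\theta,\qquad\text{where}\quad t\delta\le\theta\le t\delta+2\gamma,\quad\text{and}\quad\theta=t\delta\ \text{ if } t<i. \tag{2.7}$$

For $i=t$ this uses the orthogonality of the newest $z_{tk}$ to $\hat a$.

**LEMMA 3:** *At a trial point of sector $i$, every row acquired in a later round either coincides with a row already present or is strictly below the maximum of the rows already present.*

**PROOF:** Let the point be $(\hat w,\hat a)$, sent in stage $t$.

A later row (2.3) is built on a unit vector $\nu$ orthogonal to $v_1,\dots,v_t$, so $\nu'\hat w\le\|\hat w^\perp\|$. If $\hat w^\perp\ne0$, equality holds only when this row coincides with the wall just acquired. If $\hat w^\perp=0$, the later row is negative. The same argument applies to later rows (2.4), which occur only when $t<i<n$.

It remains to consider later chain and lock rows. The trial point has norm at most $nm\sqrt m\le m^2$, so these rows have values at most $(\sqrt n+1)m^2\le m^{5/2}$. Suppose that $\|\hat w^\perp\|>4\lambda$, or that $t<i<n$ and $\|\hat a\|>2\lambda\sqrt M$. Then a wall already present exceeds $\lambda m^3\ge m^{5/2}$, and the assertion holds.

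Otherwise (2.5) gives

$$\bar v_s'\hat w\le\bar v_t'\hat w+4\lambda^2(s-t)<\bar v_t'\hat w+\delta(s-t)\qquad(s>t). \tag{2.8}$$

Compare each later row with the leading row (2.7).

(i) A chain row with index $s>t$ subtracts a constant of at least $\theta+\delta(s-t)$. By (2.8) it is strictly smaller.

(ii) Suppose $t<i<n$. By (2.6), $|z_{ik}'\hat a|\le2\lambda^2\sqrt M<\gamma$. Together with (2.8), this makes each lock row strictly smaller than $\bar v_t'\hat w-t\delta$.

(iii) Suppose $t=i$. Every later $z_{ik}$ is orthogonal to $\hat a$, and its row subtracts a strictly larger constant than the leading row does. ∎

Thus the reported values, and even the whole sets of active rows, are those of the final economy. The procedure, run on that economy, behaves exactly as it did during the construction.

**THEOREM 2:** *There is an absolute constant $c>0$ such that, if $2\le n\le c\sqrt m/\ln m$, every deterministic quota procedure of accuracy $m^{-7}$ takes at least $(n-1)\lfloor m/8\rfloor$ rounds on some economy. This remains true if every $\varphi_i$ has at most $m^2$ pieces and every sector reports all its active pieces.*

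**PROOF:** Suppose the procedure stops after fewer than $(n-1)M$ rounds on the economy just built. Its final program then supplies the trial points $x_i=(\hat w_i,\hat a_i)$ of a round in some stage $t$, and $\sum_i\hat w_i=v_1$. Summing the leading rows (2.7) gives

$$\sum_if_i(x_i)\ \ge\ \bar v_t'v_1-n(n\delta+2\gamma)\ =\ 1-5n^2\lambda^2-6n\lambda^2\sqrt M .$$

The subtracted terms are $O(n^2\ln m/m)$ and $O(n\ln m/\sqrt m)$. For small $c$ the right side is therefore at least $1/2$, which exceeds $2n/m$. By (1.3), the program is not $m^{-7}$-optimal. ∎

### 2.3. *Description of the second economy*

The walls above depend on the procedure's own messages, so they cannot be used against a randomized centre. The second economy is drawn in advance. Every sector now holds many locks, and the centre does not know which of them will matter.

Fix $\eta>0$. Choose an integer $L\ge1$ with $L/(2L+1)>1/2-\eta$, and put $r=4L+2$. Let $n\le m$, with $n$ large in terms of $\eta$. By Bertrand's postulate, choose a prime $q$ between $(n/\ln^2n)^{1/(2L+1)}$ and half this number. Put

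$$B=\lfloor q/(64Lr^L)\rfloor,\qquad T=B^L .$$

*Paths and labels.* Let $V$ be the set of the $q^r$ polynomials of degree less than $r$ over $\mathbb F_q$. Two distinct members of $V$ agree at fewer than $r$ points. A *path* is a sequence $\omega=(\omega_0,\dots,\omega_T)$ in $V$ with $\omega_0=0$.

For $0\le t<T$, let $t_0,t_1,\dots$ be the digits of $t$ in base $B$, regarded as elements of $\mathbb F_q$. Let $[t]_j$ be $t$ rounded down to a multiple of $B^j$. The *label* of $\omega$ at time $t$ is

$$\ell_t(\omega)=\big(\omega_{[t]_j}(t_{j-1})\big)_{j=1}^{L-1}\in\mathbb F_q^{L-1}.$$

Consider a time $t$ at which two paths $\omega,\tilde\omega$ have equal labels. It is a *collision* if $\omega_t\ne\tilde\omega_t$. It is a *fork* if $\omega_t=\tilde\omega_t$ and $\omega_{t+1}\ne\tilde\omega_{t+1}$.

**LEMMA 4:** *Two distinct paths have at least one fork, and at most $LBr^{L-1}$ times as many collisions as forks.*

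**PROOF:** The time just before the paths first differ is a fork.

For $0\le j\le L$, divide $[0,T)$ into consecutive *$j$-intervals* of length $B^j$. On a $j$-interval the label coordinates with index greater than $j$ are constant. Call the interval *matched* if these coordinates agree for the two paths. Call it *joined* if the paths have the same polynomial at its first time.

An interval containing a matched interval is matched, and the single $L$-interval is joined. If $1\le j<L$, a $j$-interval that is not joined contains fewer than $r$ matched $(j-1)$-intervals, because the two polynomials at its first time agree at fewer than $r$ points.

A collision is a matched 0-interval that is not joined. Assign it to the smallest joined interval $I$ containing it, and let $j\ge1$ be the level of $I$. To descend from $I$ to a collision assigned to it, there are at most $B$ choices at the first step and fewer than $r$ at each later step. Hence at most $Br^{L-1}$ collisions are assigned to $I$.

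If any collision is assigned to $I$, then $I$ is matched, and there is a first $s\in I$ with $\omega_{s+1}\ne\tilde\omega_{s+1}$. The paths agree from the start of $I$ through time $s$. Their label coordinates of index at most $j$ therefore agree at $s$, and the others agree because $I$ is matched. Thus $s$ is a fork. Each fork lies in only $L$ intervals of positive level, and the lemma follows. ∎

*Sectors and resources.* There is one *ordinary sector* for every quadruple

$$(t,\ell,\xi,\xi^*)\in\{0,\dots,T-1\}\times\mathbb F_q^{L-1}\times\mathbb F_q\times\mathbb F_q ,$$

and one further sector, numbered 0. There are $N=Tq^{L+1}$ ordinary sectors, and $N+1\le q^{2L+1}\le n/\ln^2n$. By Section 1.3 it suffices to use these $N+1$ sectors. The *sites* of a path $\omega$ at time $t$ are the $q$ sectors $(t,\ell_t(\omega),\xi,\omega_t(\xi))$, for $\xi\in\mathbb F_q$.

Put $D=\lceil16r\ln q\rceil$, and write $\langle x,y\rangle=x'y/D$ on $\mathbb R^D$. Fix vectors $e(v)\in\{\pm1\}^D$, for $v\in V$, such that $\langle e(v),e(\tilde v)\rangle\le1/2$ whenever $v\ne\tilde v$. Random signs have this property with positive probability, by Hoeffding's inequality.

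Each ordinary sector has its own *block* of $2D+1$ coordinates, written $(\kappa,w,w^+)\in\mathbb R\times\mathbb R^D\times\mathbb R^D$. For large $n$ the blocks occupy at most $m/2$ coordinates. A further $d=\lfloor m/2\rfloor$ coordinates form a vector $a$, and any others are ignored.

A path $\omega$ defines a vector $\pi(\omega)$ on the blocks. It equals $(1,e(\omega_t),e(\omega_{t+1}))$ in the block of each site at time $t$, and zero in all other blocks. Let $\Pi$ be the convex hull of these vectors. With $H=8m$, put

$$f_0(x)=H\min_{\pi\in\Pi}\|x_{\rm blocks}+\pi\|_\infty .$$

This is a polyhedral convex function. It is $H$-Lipschitz in the maximum norm, and $f_0(0)\le H$. It is therefore a loss function of the size allowed in Lemma 2.

*The hidden data.* Draw independently and uniformly:

(1) a *successor* $S(t,v)\in V$ for each time $t<T$ and each $v\in V$;

(2) a *sign* $s_k(i,v)\in\{\pm1\}$ for each ordinary sector $i$, each $v\in V$, and each $k\le d$.

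The *true path* $\omega^*$ is given by $\omega^*_{t+1}=S(t,\omega^*_t)$.

Let $i$ be an ordinary sector with time index $t$. In terms of its own block, put

$$\Delta_v=4(\langle e(v),w\rangle-\kappa),\qquad \mu=\max\{\kappa,\|w^+\|_\infty\}.$$

Its loss $f_i$ is the maximum of zero, of $H$ times the largest absolute coordinate in the other sectors' blocks, and of the following terms for all $v$ and $k$:

$$\text{lock terms}\qquad \Delta_v+\mu-s_k(i,v)\,a_k, \tag{2.9}$$

$$\text{exit terms}\qquad \Delta_v+\tfrac12\big(\kappa-\langle e(S(t,v)),w^+\rangle\big). \tag{2.10}$$

Take $b=0$. A program of zero loss is obtained as follows. Give each site $i$ of $\omega^*$ at time $t$ its own block of $\pi(\omega^*)$, together with $a=(s_k(i,\omega_t^*))_k$. Give the other ordinary sectors zero, and let sector 0 balance the sum.

At a site, the terms with $v=\omega^*_t$ vanish. The other terms are nonpositive because $\Delta_v\le-2$. The remaining sectors also have zero loss, and all coordinates are at most $N\le m-1$ in absolute value. Lemma 2 thus applies, and an $m^{-7}$-optimal program has total loss at most $2(N+1)/m\le1$.

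**LEMMA 5:** *There is a rule, independent of the hidden data, that recovers $\omega^*$ from any points $x_i$ with $\sum_ix_i=0$ and total loss $F\le1$.*

**PROOF:** By a fixed rule, choose a point $\pi=\sum_\omega\beta_\omega\pi(\omega)$ of $\Pi$ attaining the minimum in $f_0(x_0)$, where the $\beta_\omega$ are convex weights. Since the $x_i$ add up to zero, every ordinary sector's holding of its own block differs from that block of $\pi$ by at most $F/H$ in the maximum norm.

For each site of $\omega^*$ at time $t$, take the exit term with $v=\omega^*_t$. It is a linear function of that site's block, and the absolute values of its coefficients add up to 8. Let $E$ be the sum of these functions over all sites and times. Each of them is bounded by the loss of its sector, so

$$E(\pi)\le F+8NF/H\le2 .$$

Now evaluate $E$ at $\pi(\omega)$, comparing $\omega$ with $\omega^*$. A fork contributes at least $q/4$, since all $q$ sites are shared and each contributes at least $1/4$. At a collision fewer than $r$ sites are shared, and each contributes at least $-8$. All other times contribute zero.

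Hence $E(\pi(\omega^*))=0$. For $\omega\ne\omega^*$, Lemma 4 and the choice of $B$ give

$$E(\pi(\omega))\ \ge\ \big(q/4-8LBr^L\big)\cdot(\text{number of forks})\ \ge\ q/8 .$$

It follows that $(1-\beta_{\omega^*})\,q/8\le2$. For $q>32$, the true path is the unique path of weight greater than $1/2$. ∎

### 2.4. *The process of iteration in the second economy*

The reporting rule of an ordinary sector $i$ is as follows. At a trial point, list the pairs $(v,k)$ in decreasing order of $\Delta_v+|a_k|$, breaking ties in a fixed way. Call $(v,k)$ a *hit* if $s_k(i,v)=-\operatorname{sgn}a_k$, where $\operatorname{sgn}0=1$. Scan the list up to and including its first hit, or to its end if there is none.

The *candidates* are the terms of $f_i$ that involve no hidden data, the lock terms scanned, and the exit terms of those $v$ all of whose $d$ pairs were scanned. The sector reports the largest candidate and one of its active rows, breaking ties in a fixed way.

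This is a correct report. If there is no hit, every term is a candidate. Otherwise the first hit $(v,k)$ has the value $\Delta_v+\mu+|a_k|$, which bounds every later lock term. If some pair $(\tilde v,\tilde k)$ was not scanned, the exit term of $\tilde v$ is at most $\Delta_{\tilde v}+\mu\le\Delta_{\tilde v}+\mu+|a_{\tilde k}|$. It too is therefore bounded by the value of the hit.

Each hidden variable may now be regarded as drawn when it is first needed. Two facts follow from the rule. First, a newly drawn sign is a hit with probability $1/2$, whatever has gone before, and a scan contains at most one hit. Second, a report needs $S(t,v)$ only if all $d$ signs of $(i,v)$ have been drawn, for some sector $i$ with time index $t$.

**THEOREM 3:** *For every $\eta>0$ there is an $n_0$ such that, if $n_0\le n\le m$, every randomized quota procedure of accuracy $m^{-7}$ needs more than $mn^{1/2-\eta}$ rounds.*

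**PROOF:** Put $M=\lfloor d/9\rfloor$, and consider a procedure with at most $TM$ rounds. It suffices to show that, for each value of its own random choices, it succeeds on the random economy with probability less than $1/2$. Divide the rounds into stages $0,\dots,T-1$ of $M$ rounds each.

Call a pair $(i,v)$ *half open* if at least $d/2$ of its signs have been drawn. Interrupt the experiment as soon as either of the following occurs.

(A) Some sector draws more than $4M$ new signs in one stage.

(B) At the start of a stage $t$, the pair $(i,\omega^*_t)$ is half open for some sector $i$.

If (A) occurs for a given sector and stage, the first $4M$ new signs contain at most $M$ hits. By Hoeffding's inequality this has probability at most $e^{-M/2}$. So (A) has total probability at most $NTe^{-M/2}$.

Suppose there has been no interruption through the end of stage $t$. Each pair $(i,\omega_t^*)$ then has fewer than $d/2+4M<d$ signs drawn. Hence no report has needed $S(t,\omega^*_t)$, and $\omega^*_{t+1}$ can now be drawn uniformly from $V$.

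At this moment each sector has at most $4MT/(d/2)\le T$ half-open pairs. The conditional probability of (B) at the next stage is therefore at most $NT/|V|$. Event (B) cannot occur at stage 0, so its total probability is at most

$$NT^2/|V|\le q^{4L+1}/q^{4L+2}=1/q .$$

If no interruption ever occurs, the procedure names its program before $\omega^*_T$ is drawn. By Lemma 5, a successful program determines $\omega^*_T$. The probability of success is thus at most

$$NTe^{-M/2}+1/q+1/|V|,$$

which is less than $1/2$ for large $n$, since $NT\le m^2$.

Finally, $TM$ is at least a positive constant, depending only on $L$, times $m(n/\ln^2n)^{L/(2L+1)}$. For large $n$ this exceeds $mn^{1/2-\eta}$. ∎

### 2.5. *On the economic interpretation of the results*

(1) A central program has $(n-1)m$ free coordinates. In the range of Theorem 2, the best deterministic quota procedure takes this number of rounds, up to a logarithmic factor. The price procedure takes about as many rounds as there are prices.

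(2) The difference does not lie in the total work of the sectors. The price procedure of Theorem 1 has them solve $O(nm\log m)$ linear programs at the accuracy considered. By [**7**], a nearly equal number of quota evaluations suffices when sectors are consulted one at a time. Under prices this work can be done by all sectors at once. Theorem 2 shows that under deterministic quota guidance it sometimes cannot.

(3) A sector facing a price searches its whole technology and reports the best activity it finds. A sector facing a quota describes only the neighbourhood of the point that the centre chose. In both economies above, the useful activity needs many complementary inputs in particular proportions. The centre has to discover these proportions itself, and it cannot begin until it knows what the sector is to produce.

(4) The theorems concern reports of yields and shadow prices at the announced quota. They do not cover procedures in which a sector also searches away from its quota, as in augmented Lagrangian methods or in the production-target procedure of Weitzman [**24**]. They are asymptotic worst-case statements. Neither the constants nor the exponent in the accuracy $m^{-7}$ have been optimized.

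## CONCLUSION

At accuracy $m^{-7}$, no revision rule makes the exchange of quotas and shadow prices as fast, in the worst case, as the exchange of prices and demands. For deterministic procedures with $2\le n\le c\sqrt m/\ln m$, the number of quota rounds is $nm$ up to a logarithmic factor. Three questions remain open.

(1) For $\sqrt m\le n\le m$, Theorem 2 and the padding argument of Section 1.3 give a deterministic lower bound of order $m^{3/2}/\log m$. Theorem 1 gives an upper bound of order $nm\log m$. For still larger $n$, polynomial in $m$, it gives $m^2\log^2m$. The true order in these ranges is not determined.

(2) For randomized procedures, the factor multiplying $m$ lies between $n^{1/2-\eta}$ and $n\log m$. It is not known whether randomization helps.

(3) Both constructions use an accuracy that shrinks polynomially with $m$. Whether quota procedures can need a number of rounds superlinear in $m$ at a fixed accuracy is not settled here.

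## REFERENCES

[**1**] ABERNETHY, J., J. LAZARSFELD, AND A. WIBISONO: "Arbitrarily Slow Polynomial Convergence of Fictitious Play," arXiv:2610.08768, 2026.

[**2**] ALON, N., N. NISAN, R. RAZ, AND O. WEINSTEIN: "Welfare Maximization with Limited Interaction," *Proceedings of FOCS*, 2015; arXiv:1504.01780.

[**3**] ARJEVANI, Y., AND O. SHAMIR: "Communication Complexity of Distributed Convex Learning and Optimization," *Advances in Neural Information Processing Systems*, 2015; arXiv:1506.01900.

[**4**] BUBECK, S., Q. JIANG, Y. T. LEE, Y. LI, AND A. SIDFORD: "Complexity of Highly Parallel Non-Smooth Convex Optimization," *Advances in Neural Information Processing Systems*, 2019; arXiv:1906.10655.

[**5**] DANTZIG, G. B., AND P. WOLFE: "The Decomposition Algorithm for Linear Programs," *Econometrica*, 29 (1961), pp. 767–778.

[**6**] DOBZINSKI, S., N. NISAN, AND S. OREN: "Economic Efficiency Requires Interaction," *Proceedings of STOC*, 2014; arXiv:1311.4721.

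[**7**] DONG, S., H. JIANG, Y. T. LEE, S. PADMANABHAN, AND G. YE: "Decomposable Non-Smooth Convex Optimization with Nearly-Linear Gradient Oracle Complexity," arXiv:2208.03811, 2022.

[**8**] GELLES, R.: "Coding for Interactive Communication: A Survey," *Foundations and Trends in Theoretical Computer Science*, 13 (2017), pp. 1–157.

[**9**] GRÖTSCHEL, M., L. LOVÁSZ, AND A. SCHRIJVER: *Geometric Algorithms and Combinatorial Optimization.* Springer, Berlin, 1988.

[**10**] GROVES, T., AND R. RADNER: "Allocation of Resources in a Team," *Journal of Economic Theory*, 4 (1972), pp. 415–441.

[**11**] GRÜNBAUM, B.: "Partitions of Mass-Distributions and of Convex Bodies by Hyperplanes," *Pacific Journal of Mathematics*, 10 (1960), pp. 1257–1261.

[**12**] JORDAN, J. S.: "The Competitive Allocation Process Is Informationally Efficient Uniquely," *Journal of Economic Theory*, 28 (1982), pp. 1–18.

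[**13**] KORNAI, J., AND TH. LIPTÁK: "Two-Level Planning," *Econometrica*, 33 (1965), pp. 141–169.

[**14**] LEVIN, A. YU.: "On an Algorithm for the Minimization of Convex Functions," *Soviet Mathematics Doklady*, 6 (1965), pp. 286–290.

[**15**] MALINVAUD, E.: "Decentralized Procedures for Planning," in *Activity Analysis in the Theory of Growth and Planning*, ed. by E. Malinvaud and M. O. L. Bacharach. Macmillan, London, 1967.

[**16**] MARGLIN, S. A.: "Information in Price and Command Systems of Planning," in *Public Economics*, ed. by J. Margolis and H. Guitton. Macmillan, London, 1969.

[**17**] MOUNT, K., AND S. REITER: "The Informational Size of Message Spaces," *Journal of Economic Theory*, 8 (1974), pp. 161–192.

[**18**] NEMIROVSKI, A.: "On Parallel Complexity of Nonsmooth Convex Optimization," *Journal of Complexity*, 10 (1994), pp. 451–463.

[**19**] NEMIROVSKI, A., S. ONN, AND U. G. ROTHBLUM: "Accuracy Certificates for Computational Problems with Convex Structure," *Mathematics of Operations Research*, 35 (2010), pp. 52–78.

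[**20**] NEMIROVSKI, A., AND D. YUDIN: *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York, 1983.

[**21**] NEWMAN, D. J.: "Location of the Maximum on Unimodal Surfaces," *Journal of the ACM*, 12 (1965), pp. 395–398.

[**22**] NISAN, N., AND A. WIGDERSON: "Rounds in Communication Complexity Revisited," *SIAM Journal on Computing*, 22 (1993), pp. 211–219.

[**23**] SCHULMAN, L. J.: "Coding for Interactive Communication," *IEEE Transactions on Information Theory*, 42 (1996), pp. 1745–1756.

[**24**] WEITZMAN, M. L.: "Iterative Multilevel Planning with Production Targets," *Econometrica*, 38 (1970), pp. 50–65.

[**25**] ———: "Prices vs. Quantities," *Review of Economic Studies*, 41 (1974), pp. 477–491.
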